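# Dimension-free order optimality of projection contraction algorithms for Lipschitz and Hölder pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a pseudo-monotone variational inequality with an $L$-Lipschitz operator and a solution within distance $R$ of the starting point. Projection contraction algorithms reach residual $O(LR/\sqrt n)$ with $n$ operator evaluations, whereas monotone problems admit $O(LR/n)$. Inertial, alternating and golden ratio extrapolations have been proposed to speed these algorithms up. We prove that in high dimension no algorithm based on operator evaluations improves their worst-case order. For every deterministic algorithm in dimension at least $3n+5$, there is an unconstrained problem of this class on which the residual after $n$ evaluations is at least $cLR/\sqrt n$, where $c>0$ is an absolute constant. The same holds with high probability for randomized algorithms, in dimension of order $n^3\log n$. The operator is a positive scalar function times a nonlinear strongly monotone operator. Thus the dimension-free complexity of reaching residual $\varepsilon$ is $\Theta(L^2R^2/\varepsilon^2)$, with no logarithmic gap. For Hölder operators of exponent $\nu\in(0,1]$, we obtain the optimal dimension-free rate $\Theta(LR^\nu n^{-\nu/2})$. With a suitable constant step size, both golden ratio projection contraction algorithms of Zhang and Chu attain these orders at their best iterate.

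**Keywords:** variational inequalities; pseudo-monotone operator; projection contraction algorithm; golden ratio; oracle complexity; lower bound

**Mathematics Subject Classification:** 47H05, 47J20, 65K15, 90C60

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is continuous. The variational inequality VI$(A,C)$ asks for $u^*\in C$ such that

$$\langle Au^*,u-u^*\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$

Its solution set is denoted by $S$. We measure the accuracy of a point by the residual

$$r(u)=\operatorname{dist}\big(0,Au+N_C(u)\big),\tag{1.2}$$

where $N_C$ is the normal cone and $r=+\infty$ outside $C$. If $C=H$, then $r(u)=\|Au\|$.

The classical method for (1.1) is the extragradient algorithm of Korpelevich [1], which projects twice per iteration. The projection contraction method of He [2] (see also [3]) projects only once:

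$$\begin{cases}\bar u_i=P_C(v_i-\lambda Av_i),\\ d_i=v_i-\bar u_i-\lambda(Av_i-A\bar u_i),\\ v_{i+1}=v_i-\gamma\beta_id_i,\qquad\beta_i=\langle v_i-\bar u_i,d_i\rangle/\|d_i\|^2.\end{cases}\tag{1.3}$$

To make it faster, Dong et al. [4] added inertia, and Shehu and Iyiola [5] used inertia at every second step. Another way to use past iterates is the convex combination

$$v_i=\frac{\psi-1}{\psi}u_i+\frac1\psi v_{i-1}\tag{1.4}$$

from Malitsky's golden ratio algorithm [6], whose parameter range was enlarged in [7, 8].

Zhang and Chu [9] inserted (1.4) into (1.3), either at every step or at every second step. For all $\psi>1$, they proved weak convergence when $A$ is pseudo-monotone, Lipschitz and sequentially weakly continuous. Their experiments show substantial gains over inertial methods. Their first test operator has the form

$$Au=g(u)Bu,\qquad g>0,\quad B\text{ monotone},\tag{1.5}$$

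which is a standard way to produce pseudo-monotone operators. This leads to the question studied here. *Can some use of the past trajectory improve the order of convergence of (1.3) for pseudo-monotone operators, or at least for those of the form (1.5)?*

Let $A$ be $L$-Lipschitz, and let $R$ bound the initial distance to $S$. For monotone operators, anchoring gives residual $O(LR/n)$ after $n$ evaluations of $A$, and this order is optimal [10–12]. For pseudo-monotone operators, Dang and Lan [13] proved the rate $O(LR/\sqrt n)$, and $O(n^{-\nu/2})$ in the $\nu$-Hölder case. Song et al. [14] obtained the former order with one evaluation per iteration. These upper bounds use only the Minty inequality $\langle Au,u-u^*\rangle\ge0$. Pseudo-monotonicity restricts all pairs of points, so one might expect it to allow a faster method. Much faster convergence is indeed possible if the bound may depend on the dimension [15].

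The strongest earlier lower bound known to us comes from Rudomanov et al. [16]. They showed that monotone operators with $\|DB\|\le L_0+L_1\|B\|$ require $(L_1R)^{6/5}$ evaluations, up to a logarithmic factor. Projecting the values of such an operator onto the ball of radius $2\varepsilon$ gives an $(L_0+2\varepsilon L_1)$-Lipschitz operator of the form (1.5). These results place the exponent of $LR/\varepsilon$ in the pseudo-monotone complexity between $6/5$ and $2$.

We show that the exponent is $2$. Our contributions are as follows.

- In sufficiently high dimension, every deterministic or randomized algorithm needs $\Omega(L^2R^2/\varepsilon^2)$ evaluations to reach residual $\varepsilon$ on Lipschitz pseudo-monotone problems. No linear span assumption is made, and no logarithm is lost.
- The lower bound holds with $C=H$ and with $A$ of the form (1.5), where $B$ is nonlinear, Lipschitz and strongly monotone. Both $g$ and $B$ depend on the number of evaluations.
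- For every $\nu\in(0,1]$, the order $n^{-\nu/2}$ of [13] is the optimal dimension-free order for $\nu$-Hölder pseudo-monotone operators. This holds for the residual and, on a ball, for the gap function.
- Both algorithms of [9], run with a suitable constant step size, attain the optimal order at their best iterate for every fixed $\psi>1$.

The last item follows from the classical contraction estimate. The new part is the lower bound, which uses several known ideas. Hiding a chain of coordinates goes back to Nemirovsky and Yudin [17], and random orthonormal frames are used as in [18, 19]. Guzmán and Nemirovski [20] smoothed hard instances by infimal convolution. As in [16], we make the operator known far from the origin. Generalized monotonicity of normals to nested convex sets [21] and convexification by exponential rescaling [22] are also classical. Our main construction is a multiscale family of convex functions for which the resulting normal field has a Lipschitz constant independent of the length of the chain.

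Section 2 collects definitions and basic facts. Section 3 gives the upper bound. Section 4 builds pseudo-monotone operators from increasing families of convex functions, and Section 5 constructs the family that we need. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$ and $\mathbf 1=(1,\dots,1)$. A function is *$M$-smooth* if it is differentiable with $M$-Lipschitz gradient. The starting point is taken to be the origin.

**Definition 2.1.** An operator $A:H\to H$ is called

(a) *pseudo-monotone* if $\langle Av,u-v\rangle\ge0$ implies $\langle Au,u-v\rangle\ge0$;

(b) *$\eta$-strongly pseudo-monotone* if $\langle Av,u-v\rangle\ge0$ implies $\langle Au,u-v\rangle\ge\eta\|u-v\|^2$;

(c) *strongly monotone* if $\langle Au-Av,u-v\rangle\ge\eta\|u-v\|^2$ for some $\eta>0$;

(d) *$(L,\nu)$-Hölder* if $\|Au-Av\|\le L\|u-v\|^\nu$.

Each condition is required for all $u,v\in H$.

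**Definition 2.2.** An *algorithm with $n$ evaluations* produces points $x_1,\dots,x_{n+1}\in H$ and outputs $x_{n+1}$. Each $x_i$ is a measurable function of $Ax_1,\dots,Ax_{i-1}$ and of a random seed. The algorithm is *deterministic* if it does not use the seed. Its rules may depend on $C,L,\nu,R$ and $n$, so projections and all other computations are free.

**Lemma 2.1.** (See [23].)

(i) *If $f$ is continuous and convex and $f-\frac M2\|\cdot\|^2$ is concave, then $f$ is $M$-smooth.*

(ii) *If $f\ge0$ is $M$-smooth, then $\|\nabla f\|^2\le2Mf$. Hence $\min\{f,1\}$ is $\sqrt{2M}$-Lipschitz.*

(iii) *Let $G$ be continuous and convex, let $D$ be nonempty, closed and convex, and let $\kappa>0$. The minimum in*
$$E(z)=\min_{y\in D}\{G(y)+\kappa\|y-z\|^2\}\tag{2.1}$$
*is attained at a unique point $y$. The function $E$ is convex and $2\kappa$-smooth, and $\nabla E(z)=2\kappa(z-y)$. If $D$ is the whole space, then $\nabla E(z)\in\partial G(y)$.*

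**Lemma 2.2.** *Let $G,G'$ be convex $C^1$ functions, and define $E,E'$ by (2.1) with the same $D$ and $\kappa$. If $y'$ is the minimizer defining $E'(z)$, then*
$$E'(z)-E(z)\ge G'(y')-G(y'),\qquad\|\nabla E'(z)-\nabla E(z)\|\le\|\nabla G'(y')-\nabla G(y')\|.$$

*Proof.* For the first inequality, use $y'$ as a competitor in $E(z)$. Let $y$ be the minimizer defining $E(z)$. Adding the two optimality conditions and using the monotonicity of $\nabla G$ gives
$$2\kappa\|y-y'\|^2\le\langle\nabla G'(y')-\nabla G(y'),y-y'\rangle.$$
Since $\nabla E'(z)-\nabla E(z)=2\kappa(y-y')$, the second inequality follows. □

**Lemma 2.3.** [24] *If $e$ is uniformly distributed on the unit sphere of a $d$-dimensional subspace and $\|x\|\le a$, then $\mathbb P(|\langle x,e\rangle|>\delta)\le2\exp(-d\delta^2/(2a^2))$ for all $\delta>0$.*

## 3. Rate of the projection contraction algorithms based on the golden ratio

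We state the two algorithms of [9] together, with a constant step size in place of their adaptive rule.

**Assumption 3.1.** (a) $A$ is pseudo-monotone and $(L,\nu)$-Hölder, with $\nu\in(0,1]$. (b) There is $u^*\in S$ with $\|u^*\|\le R$.

**Algorithm 3.1.** Golden ratio projection contraction algorithm, plain or alternating.

**Step 0:** Choose $\psi>1$, $\gamma\in(0,2)$ and a number of iterations $n$. Put $\varrho=R/\sqrt n$, $\lambda=\varrho^{1-\nu}/(2L)$, $u_1=v_0=0$ and $i=1$.

**Step 1:** Compute $v_i$ by (1.4). In the alternating version, put $v_i=u_i$ instead when $i$ is even.

**Step 2:** Compute $\bar u_i,d_i,\beta_i$ as in (1.3), with $\beta_i=0$ if $d_i=0$. Put $u_{i+1}=v_i-\gamma\beta_id_i$.

**Step 3:** If $i<n$, increase $i$ by one and return to Step 1. Otherwise, output a point $\bar u_j$, $j\le n$, for which $\|d_j\|$ is smallest.

**Remark 3.1.** Put $\gamma'=\gamma(\psi-1)/\psi$. Eliminating $u_{i+1}$ gives
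$$v_{i+1}=v_i-\gamma_i\beta_id_i,\qquad\gamma_i\in\{\gamma,\gamma'\}.\tag{3.1}$$
Thus $\psi$ acts only through the relaxation factor, which explains why every $\psi>1$ is admissible.

**Theorem 3.1.** *Let Assumption 3.1 hold, and put $\vartheta=\min\{\gamma(2-\gamma),\gamma'(2-\gamma')\}$. Either version of Algorithm 3.1 uses $2n$ evaluations, and its output satisfies*
$$r(\bar u_j)\le\frac{4L}{\sqrt\vartheta}\Big(\frac R{\sqrt n}\Big)^\nu.$$

*Proof.* The definition of $\bar u_i$ gives $d_i/\lambda\in A\bar u_i+N_C(\bar u_i)$. Hence $r(\bar u_i)\le\|d_i\|/\lambda$, and it suffices to prove $\min_i\|d_i\|\le2\varrho/\sqrt\vartheta$.

If $\|v_i-\bar u_i\|\le\varrho$ for some $i$, then $\|d_i\|\le\varrho+\lambda L\varrho^\nu=\frac32\varrho$. This is enough because $\vartheta\le1$.

Otherwise, $\lambda\|Av_i-A\bar u_i\|\le\frac12\|v_i-\bar u_i\|$ for all $i\le n$. Then $d_i\ne0$, and $\beta_i\ge\frac12$ because
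$$2\langle v_i-\bar u_i,d_i\rangle-\|d_i\|^2=\|v_i-\bar u_i\|^2-\lambda^2\|Av_i-A\bar u_i\|^2\ge0.$$
Pseudo-monotonicity gives $\langle A\bar u_i,\bar u_i-u^*\rangle\ge0$. Therefore $\langle d_i,\bar u_i-u^*\rangle\ge0$, that is, $\langle d_i,v_i-u^*\rangle\ge\beta_i\|d_i\|^2$. By (3.1),
$$\|v_{i+1}-u^*\|^2\le\|v_i-u^*\|^2-\gamma_i(2-\gamma_i)\beta_i^2\|d_i\|^2\le\|v_i-u^*\|^2-\frac\vartheta4\|d_i\|^2.$$
Summing over $i\le n$ and using $v_1=0$ completes the proof. □

## 4. Pseudo-monotone operators generated by convex families

The hard operator will be, at each point, the gradient of a convex function chosen according to that point. This section gives conditions under which such an operator is Lipschitz and pseudo-monotone.

**Assumption 4.1.** The functions $f_t:H\to[0,\infty)$, $t\in[0,N]$, satisfy the following, for positive constants $M,\mu,K,K'$.

(a) Each $f_t$ is $M$-smooth, and $f_t-\mu\|\cdot\|^2$ is convex.

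(b) For each $x$, the map $t\mapsto f_t(x)$ is continuous and nondecreasing.

(c) Whenever $s<t$ and $f_t(x)\le1$,
$$\|\nabla f_t(x)-\nabla f_s(x)\|\le K\big(f_t(x)-f_s(x)\big),\qquad\frac{t-s}{K'}\le f_t(x)-f_s(x)\le K'(t-s).\tag{4.1}$$

Define
$$\tau(x)=\max\big(\{0\}\cup\{t\in[0,N]:f_t(x)\le1\}\big),\qquad Fx=\nabla f_t(x)\big|_{t=\tau(x)}.\tag{4.2}$$
By (b),
$$\tau(x)>0\ \Rightarrow\ f_{\tau(x)}(x)\le1,\qquad\tau(x)<N\ \Rightarrow\ f_{\tau(x)}(x)\ge1.\tag{4.3}$$

**Theorem 4.1.** *Under Assumption 4.1, $F$ is $(M+K\sqrt{2M})$-Lipschitz and $\mu$-strongly pseudo-monotone. Moreover, $\tau$ is Lipschitz, and for $\Lambda=K^2K'/(4\mu)$ the operator $Bx=e^{-\Lambda\tau(x)}Fx$ is Lipschitz and strongly monotone.*

*Proof.* For pairs with $\tau(x)=\tau(y)$, all the required inequalities follow from (a). Suppose that $s=\tau(x)<t=\tau(y)$, and put $\Delta=f_t(y)-f_s(y)$. By (4.3), $f_s(x)\ge1\ge f_t(y)$. Hence (4.1) and Lemma 2.1(ii) give
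$$0<\frac{t-s}{K'}\le\Delta\le\min\{f_s(x),1\}-\min\{f_s(y),1\}\le\sqrt{2M}\,\|x-y\|.\tag{4.4}$$
Thus $\tau$ is Lipschitz, and
$$\|Fx-Fy\|\le\|\nabla f_s(x)-\nabla f_s(y)\|+K\Delta\le(M+K\sqrt{2M})\|x-y\|.$$

By strong convexity,
$$P:=\langle Fx,x-y\rangle\ge f_s(x)-f_s(y)+\mu\|x-y\|^2\ge\Delta+\mu\|x-y\|^2.\tag{4.5}$$
So the conclusion in Definition 2.1(b) holds for $(u,v)=(x,y)$, while its premise fails for $(u,v)=(y,x)$. This proves strong pseudo-monotonicity.

Next, $\Delta^2\le PK'(t-s)$ by (4.1) and (4.5). Therefore
$$\begin{aligned}\langle Fy,x-y\rangle&\le\langle\nabla f_s(y),x-y\rangle+K\Delta\|x-y\|\\&\le P-2\mu\|x-y\|^2+K\Delta\|x-y\|\\&\le P+\frac{K^2\Delta^2}{4\mu}-\mu\|x-y\|^2\le Pe^{\Lambda(t-s)}-\mu\|x-y\|^2.\end{aligned}$$
Multiplying by $e^{-\Lambda t}$ gives $\langle Bx-By,x-y\rangle\ge\mu e^{-\Lambda N}\|x-y\|^2$. Finally, $\|Fy\|\le\sqrt{2M}$ and $\|Bx-By\|\le\|Fx-Fy\|+\Lambda(t-s)\|Fy\|$, so $B$ is Lipschitz. □

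**Remark 4.1.** The Lipschitz constant of $F$ does not involve $N$, $\mu$ or $K'$. Only $M$ and $K$ need to be bounded independently of $N$.

## 5. A multiscale family of convex functions

Fix an integer $N\ge2$. We work in $\mathbb R^{2N}$ and put
$$\delta=\frac1{4N},\qquad Z_l=\{z:|z_j-32|\le\delta\ \text{for all }j\ge l\}.$$
The algorithm will start at $32\cdot\mathbf 1$, the functions will be minimized at $0$, and each evaluation will reveal one more coordinate.

The family has two parts. The first is a tower of envelopes, which keeps the gradient bounded away from zero on the level set $\{f_t=1\}$. It satisfies the first inequality of (4.1) only up to an error. The second part absorbs this error without revealing further coordinates.

### 5.1. The tower of envelopes

Let
$$D=\{y\in[0,32+\delta]^{2N}:y_i\le y_j+2\delta\ \text{whenever }i<j\}.$$
This set is compact and convex. For $y,y'\in D$, let $y\wedge_ky'$ have coordinates $\min\{y_j,y'_j\}$ for $j\le k$ and $y_j$ for $j>k$. The defining inequalities show that $y\wedge_ky'\in D$. We call a function $G$ *$k$-isotone* if $G(y)\le G(y')$ whenever $y,y'\in D$ and $y_j\le y_j'$ for all $j\le k$. On $D$, such a function depends only on the first $k$ coordinates.

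For $0\le m,k\le N$, define
$$\sigma_{m,k}(z)=\Big(\sum_{j\le k}(z_j-2^{-m})_+^2\Big)^{1/2},\qquad p_{m,k}=e^{-2^m}(\cosh\sigma_{m,k}-1).$$
The function $\sigma_{m,k}$ is convex and $1$-Lipschitz. The function $p_{m,k}$ is convex, $C^1$ and $k$-isotone. Its gradient vanishes where $\sigma_{m,k}=0$, and
$$\|\nabla p_{m,k}\|=e^{-2^m}\sinh\sigma_{m,k}\le p_{m,k}+e^{-2^m}.\tag{5.1}$$

For $t\in[0,N]$, put $w_k(t)=\min\{1,(t-k+1)_+\}$. Starting from $E_{N+1,t}=0$, define for $m=N,N-1,\dots,0$
$$G_{m,t}=e^{8(E_{m+1,t}-1)}+\sum_{k=1}^Nw_k(t)p_{m,k},\qquad E_{m,t}(z)=\min_{y\in D}\{G_{m,t}(y)+4^{-m}\|y-z\|^2\}.\tag{5.2}$$

**Lemma 5.1.** *For $0\le m\le N$, the following hold.*

(i) *$E_{m,t}$ is nonnegative, convex and $2\cdot4^{-m}$-smooth. It is minimized at $0$, and $E_{m,t}(0)\le\frac12$.*

(ii) *There is $K_N$, depending only on $N$, such that $0\le E_{m,t}-E_{m,s}\le K_N(t-s)$ for $s<t$.*

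(iii) *If $t\le k$, then $G_{m,t}$ and $E_{m,t}$ are $k$-isotone.*

(iv) *If $y\in D$ and $G_{m,t}(y)\le1$, then $E_{m+1,t}(y)\le1$ and $\sigma_{m,\lceil t\rceil}(y)\le36\cdot2^m$.*

*Proof.* We prove (i)–(iii) by downward induction on $m$.

(i) The function $G_{m,t}$ is nonnegative, convex and $C^1$. It is minimized at $0\in D$, with $G_{m,t}(0)\le e^{-4}$. Now apply Lemma 2.1(iii).

(ii) We have $G_{m,t}\ge G_{m,s}$, so $0\le E_{m,t}-E_{m,s}\le\max_D(G_{m,t}-G_{m,s})$. The functions $E_{m+1,N}$ and $p_{m,k}$ are bounded on $D$. Hence the induction hypothesis bounds this maximum by a multiple of $t-s$.

(iii) Since $w_j(t)=0$ for $j>k$, the function $G_{m,t}$ is $k$-isotone. Let $y,y'\in D$ satisfy $y_j\le y'_j$ for $j\le k$, and let $y''$ be the minimizer defining $E_{m,t}(y')$. Then
$$G_{m,t}(y\wedge_ky'')\le G_{m,t}(y''),\qquad\|y\wedge_ky''-y\|^2=\sum_{j\le k}(y_j-y''_j)_+^2\le\|y'-y''\|^2.$$
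Therefore $E_{m,t}(y)\le E_{m,t}(y')$.

(iv) The first claim is immediate from (5.2). For the second, let $k=\lceil t\rceil$. The case $k=0$ is trivial. If $k\ge1$, then $p_{m,k-1}(y)\le1$, so $\sigma_{m,k-1}(y)\le2^m+2$. Since $y_k\le33$, we get $\sigma_{m,k}(y)\le2^m+35\le36\cdot2^m$. □

**Lemma 5.2.** *If $0\le m\le N$ and $E_{m,t}(z)\le1$, then there is $z'\in D$ with $E_{m,t}(z')\le\frac12$ and $\|z'-z\|\le74\cdot2^m$.*

*Proof.* We use downward induction. Let $y$ be the minimizer defining $E_{m,t}(z)$, and let $k=\lceil t\rceil$. Then $\|y-z\|\le2^m$ and $G_{m,t}(y)\le1$, so $E_{m+1,t}(y)\le1$.

By the induction hypothesis, there is $y'\in D$ with $E_{m+1,t}(y')\le\frac12$ and $\|y'-y\|\le74\cdot2^{m+1}$. For $m=N$ we take $y'=y$. The point $y''=\frac34y+\frac14y'$ satisfies
$$E_{m+1,t}(y'')\le\tfrac78,\qquad\|y''-y\|\le37\cdot2^m.$$

Put $z'=y''\wedge_k(2^{-m}\mathbf 1)$. Then $p_{m,j}(z')=0$ for $j\le k$, and $E_{m+1,t}(z')\le\frac78$ by isotonicity. Thus $E_{m,t}(z')\le G_{m,t}(z')\le e^{-1}<\frac12$. The map $\,\cdot\wedge_k(2^{-m}\mathbf 1)$ is nonexpansive and moves $y$ by exactly $\sigma_{m,k}(y)$. Hence
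$$\|z'-z\|\le\|y''-y\|+\sigma_{m,k}(y)+\|y-z\|\le(37+36+1)2^m.\qquad\square$$

Now suppose that $E_{0,t}(z)\le1$, and let $k=\lceil t\rceil$. Put $y^{-1}=z$, and let $y^m$ be the minimizer defining $E_{m,t}(y^{m-1})$, for $0\le m\le N$. Repeated use of Lemma 5.1(iv) gives
$$G_{m,t}(y^m)\le1,\qquad\|y^m-y^{m-1}\|\le2^m.\tag{5.3}$$
In particular, $\|y^0-z\|\le1$ and $\|y^m-z\|\le2^{m+1}$, so
$$z_j\le34\ \text{ for all }j,\qquad\sigma_{m,\lceil t\rceil}(z)\le38\cdot2^m\ \text{ for }0\le m\le N.\tag{5.4}$$
For $m\ge1$, the competitor $y^{m-1}\wedge_ky^m$ has no larger value of $G_{m,t}$ than $y^m$, and it is no farther from $y^{m-1}$. By uniqueness it equals $y^m$. Consequently,
$$y^m_j\le y^0_j\quad\text{for }j\le k,\ 0\le m\le N.\tag{5.5}$$

**Lemma 5.3.** *Let $1\le k\le N$, $k-1\le s<t\le k$ and $E_{0,t}(z)\le1$. Put $\chi_m=1$ if $\max_{j\le k}y^0_j>2^{-m}$, and $\chi_m=0$ otherwise. Then*
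$$\|\nabla E_{0,t}(z)-\nabla E_{0,s}(z)\|\le17\big(E_{0,t}(z)-E_{0,s}(z)\big)+(t-s)\sum_{m=0}^N8^me^{-2^m}\chi_m.$$

*Proof.* Let $\Delta$ denote the function at time $t$ minus the function at time $s$. Put
$$\kappa_m=1+16\cdot2^{-m},\qquad\xi_{N+1}=0,\qquad\xi_m=8\xi_{m+1}+e^{-2^m}\chi_m.$$
We prove by downward induction that
$$\|\nabla\Delta E_m(y^{m-1})\|\le\kappa_m\Delta E_m(y^{m-1})+(t-s)\xi_m.\tag{5.6}$$
This is trivial for $m=N+1$, and the case $m=0$ is the assertion.

Assume (5.6) for $m+1$. Write $\Gamma_t=e^{8(E_{m+1,t}-1)}$, and evaluate all functions at $y^m$. We have
$$\nabla\Delta\Gamma=8\Gamma_s\nabla\Delta E_{m+1}+8\,\Delta\Gamma\,\nabla E_{m+1,t}.$$
By (5.3) and Lemma 2.1(iii), $\Gamma_s\le1$ and $\|\nabla E_{m+1,t}\|\le2^{-m}$. Convexity of the exponential gives $8\Gamma_s\Delta E_{m+1}\le\Delta\Gamma$. Thus
$$\|\nabla\Delta\Gamma\|\le(\kappa_{m+1}+8\cdot2^{-m})\Delta\Gamma+8(t-s)\xi_{m+1}=\kappa_m\Delta\Gamma+8(t-s)\xi_{m+1}.$$
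By (5.1) and (5.5), $\|\nabla p_{m,k}\|\le p_{m,k}+e^{-2^m}\chi_m$ at $y^m$. Since $\Delta G_m=\Delta\Gamma+(t-s)p_{m,k}$, we obtain
$$\|\nabla\Delta G_m(y^m)\|\le\kappa_m\Delta G_m(y^m)+(t-s)\xi_m.$$
Lemma 2.2 now gives (5.6). □

### 5.2. The correction term

For $x\in\mathbb R^N$ and integers $1\le a\le N$, put $\bar x_a=(x_1+\dots+x_a)/a$ and
$$U_a(x)=a^{-3}\Big(\bar x_a-\frac{10}{\sqrt a}\Big),\qquad V_a(x)=4a^{-3}(x_a-16).$$
Define
$$b^\circ=\max\Big\{N^{-3},\max_aU_a,\max_aV_a\Big\},\qquad b(x)=\min_{x'\in\mathbb R^N}\Big\{b^\circ(x')+4\sum_{a=1}^Na^{-2}(x_a-x'_a)^2\Big\}.$$

Let $x'$ be the minimizer. We apply Lemma 2.1(iii) after a diagonal change of variables. It shows that $b$ is convex and differentiable, with $\partial_ab(x)=8a^{-2}(x_a-x_a')$. It also shows that $\nabla b(x)$ is a convex combination of the gradients of the affine pieces of $b^\circ$ active at $x'$. The $a$-th component of every such gradient lies in $[0,4a^{-3}]$. Hence
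$$0\le x_a-x_a'\le\frac1{2a},\qquad\|x-x'\|\le1,\qquad N^{-3}\le b^\circ(x')\le b(x)\le b^\circ(x).\tag{5.7}$$

**Lemma 5.4.** *Suppose that $\|x-v\|\le2$, where $0\le v_1\le\dots\le v_N$. Then $\|\nabla b(x)\|\le256\,b(x)$. If also $v_1\ge2^{-m}$ for an integer $m\ge0$, then $b(x)\ge2^{-7(m+4)}$.*

*Proof.* Since $\|x'-v\|\le3$, the averages of $x'$ and $v$ over the first $a$ coordinates differ by at most $3/\sqrt a$. Therefore
$$b(x)\ge U_a(x')\ge a^{-3}\Big(\bar v_a-\frac{13}{\sqrt a}\Big),\qquad1\le a\le N.\tag{5.8}$$

For the first claim, it suffices to bound the gradient of each piece active at $x'$. Such a piece is positive at $x'$, and $\|\nabla U_a\|=a^{-7/2}$, $\|\nabla V_a\|=4a^{-3}$. There are three cases.

- If $4a>N$, both norms are at most $256N^{-3}\le256\,b(x)$.
- If $4a\le N$ and $U_a$ is active, then $\bar v_{4a}\ge\bar v_a\ge7/\sqrt a$. By (5.8) with index $4a$, $b(x)\ge a^{-7/2}/128$.
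- If $4a\le N$ and $V_a$ is active, then $v_a\ge13$, so $\bar v_{4a}\ge39/4$. By (5.8) with index $4a$, $b(x)\ge(4a)^{-3}$.

For the second claim, take $a=4^{m+4}$, so that $v_1\ge16/\sqrt a$. If $a\le N$, then (5.8) gives $b(x)\ge a^{-7/2}$. If $a>N$, the same bound follows from $b\ge N^{-3}$. □

**Lemma 5.5.** *Let $1\le a_0\le N$. Suppose that $x_a\le34$ for all $a$ and that $|x_a-32|\le\delta$ for $a\ge a_0$. Then $\partial_ab(x)=0$ for $a>a_0$.*

*Proof.* Since $\delta\le1/(4a_0)$, (5.7) gives
$$V_{a_0}(x')\ge\frac4{a_0^3}\Big(16-\frac3{4a_0}\Big),\qquad\max\{U_a(x'),V_a(x')\}\le\frac4{(a_0+1)^3}\Big(16+\frac1{4a_0}\Big)\quad(a>a_0).$$
The first bound is strictly larger than the second, because
$$\Big(1+\frac1{a_0}\Big)^3\Big(16-\frac3{4a_0}\Big)\ge16+\frac{45}{a_0}.$$
So no piece with index above $a_0$ is active at $x'$. The remaining pieces depend only on the first $a_0$ coordinates. □

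For $z\in\mathbb R^{2N}$ and $1\le k\le N$, put $b_k(z)=b(z_k,\dots,z_{k+N-1})$.

**Lemma 5.6.** *If $E_{0,t}(z)\le1$, then $\sum_{k\le\lceil t\rceil}b_k(z)\le2\cdot10^4$.*

*Proof.* Let $k^*=\lceil t\rceil$. We use $b\le N^{-3}+\sum_a\big((U_a)_++(V_a)_+\big)$, the convexity of the positive part, and $16\ge10/\sqrt a$. Summing over $k$ gives
$$\sum_{k\le k^*}b_k(z)\le1+5\sum_{a=1}^Na^{-3}\sum_{j<k^*+a}\Big(z_j-\frac{10}{\sqrt a}\Big)_+.$$

Fix $a$, choose $m$ with $2^m\le\sqrt a<2^{m+1}$, and put $\theta=2^{-m}$. Then $2\theta\le10/\sqrt a$, and $(z_j-2\theta)_+\le(z_j-\theta)_+^2/\theta$. By (5.4), the indices $j\le k^*$ contribute at most $2^m\sigma_{m,k^*}(z)^2\le38^2a^{3/2}$ to the inner sum. The other indices contribute at most $34a$. The total is at most
$$1+5\sum_{a\ge1}\big(1444a^{-3/2}+34a^{-2}\big)<2\cdot10^4.\qquad\square$$

### 5.3. The family

Define
$$\Phi_t=E_{0,t}+10^{-5}\sum_{k=1}^Nw_k(t)b_k,\qquad t\in[0,N].\tag{5.9}$$

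**Theorem 5.1.** *The family (5.9) has the following properties.*

(i) *Each $\Phi_t$ is nonnegative, convex and $3$-smooth. It is minimized at $0$, and $\Phi_t(0)\le\frac34$.*

(ii) *It satisfies Assumption 4.1(b) and (c), with an absolute constant $K$ and with $K'$ depending on $N$.*

(iii) *If $\Phi_t(z)\le1$, then there is $z'$ with $\|z'-z\|\le74$ and $\Phi_t(z')\le\frac34$.*

(iv) *Let $1\le l\le N$ and $z\in Z_l$, and suppose that $t=0$ or $\Phi_t(z)\le1$. Then $t\le l$, and $\partial_j\Phi_t(z)=0$ for $j>l$. Moreover, $\Phi_t(z')=\Phi_t(z)$ and $\nabla\Phi_t(z')=\nabla\Phi_t(z)$ for every $z'\in Z_l$ with the same first $l$ coordinates as $z$.*

*Proof.* (i) The function $b(x)-4\sum_aa^{-2}x_a^2$ is an infimum of affine functions, hence concave. Since $4\sum_aa^{-2}<7$, the function $\sum_kw_k(t)b_k-7\|\cdot\|^2$ is concave too. Thus $\sum_kw_k(t)b_k$ is $14$-smooth, and $\Phi_t$ is $3$-smooth. By (5.7), $b(0)=N^{-3}=\min b$. The other claims follow from Lemmas 5.1(i) and 5.6.

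(ii) Condition (b) follows from Lemma 5.1(ii). For (c), we may split $[s,t]$ at the integers, so assume that $k-1\le s<t\le k$ and $\Phi_t(z)\le1$. Then
$$\Phi_t(z)-\Phi_s(z)=E_{0,t}(z)-E_{0,s}(z)+10^{-5}(t-s)b_k(z).\tag{5.10}$$
Since $N^{-3}\le b_k(z)\le2\cdot10^4$, the two-sided bound in (4.1) holds for some $K'$.

Let $y^0$ be as in (5.3), and put $v_j=\max_{i\le j}y^0_i$. The vector $v$ is nonnegative and nondecreasing, and $0\le v_j-y^0_j\le2\delta$. Hence $\|z-v\|\le1+2\delta\sqrt{2N}\le2$. Lemma 5.4, applied to the coordinates $k,\dots,k+N-1$, gives
$$\|\nabla b_k(z)\|\le256\,b_k(z),\qquad\chi_m\le2^{7(m+4)}b_k(z).$$
By Lemma 5.3 and (5.10), the first inequality of (4.1) holds with
$$K=256+10^5\sum_{m=0}^\infty8^m2^{7(m+4)}e^{-2^m}<\infty.$$

(iii) Take $z'$ from Lemma 5.2 with $m=0$, and apply Lemma 5.6 at $z'$.

(iv) If $t>l$, then $E_{0,t}(z)\le1$ and $\lceil t\rceil\ge l+1$. The coordinates $l$ and $l+1$ give $\sigma_{0,\lceil t\rceil}(z)\ge\sqrt2(31-\delta)>38$, contradicting (5.4). So $t\le l$.

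Let $Q$ be the set of points of $Z_l$ with the same first $l$ coordinates as $z$. Take $z',z''\in Q$, and let $y$ be the minimizer defining $E_{0,t}(z')$. The point
$$\tilde y=(y_1,\dots,y_l,z''_{l+1},\dots,z''_{2N})$$
belongs to $D$, because $z''_j+2\delta\ge32+\delta$ for $j>l$. We have $G_{0,t}(\tilde y)=G_{0,t}(y)$ by Lemma 5.1(iii), and $\|\tilde y-z''\|\le\|y-z'\|$. Hence $E_{0,t}(z'')\le E_{0,t}(z')$. By symmetry, $E_{0,t}$ is constant on $Q$.

If $w_k(t)>0$, then $t>0$ and $k\le l$. In this case all coordinates of points of $Q$ are at most $34$, by (5.4). Lemma 5.5 with $a_0=l-k+1$ shows that $b_k$ is constant on $Q$.

Thus $\Phi_t$ is constant on $Q$, which gives $\partial_j\Phi_t(z)=0$ for $j>l$. It follows that every $z'\in Q$ minimizes the convex function $\Phi_t-\langle\nabla\Phi_t(z),\cdot\rangle$. Therefore $\nabla\Phi_t(z')=\nabla\Phi_t(z)$. □

## 6. Lower bound and optimality

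Let $e_1,\dots,e_{2N}$ be orthonormal vectors in $H$. Put
$$\rho=32\sqrt{2N},\qquad\mu=\frac1{72\rho^2},\qquad z(x)=\big(32+\langle x,e_j\rangle\big)_{j=1}^{2N},\qquad x^\circ=-32\sum_je_j.$$
Thus $z(x^\circ)=0$ and $\|x^\circ\|=\rho$. Define
$$\varphi_t(x)=\Phi_t(z(x))+\mu\|x\|^2+(\|x\|-3\rho)_+^2,\qquad q(x)=5\|x\|^2-80\rho^2,$$
and take their smoothed maximum
$$f_t=\max_{0\le\theta\le1}\Big\{(1-\theta)\varphi_t+\theta q-\frac{\rho^2\theta^2}2\Big\}.\tag{6.1}$$
Let $\tau$ and $F$ be given by (4.2).

For $1\le l\le N$, define $F_l$ in the same way, with $z(x)$ replaced by
$$z^l(x)=\big(32+\langle x,e_1\rangle,\dots,32+\langle x,e_l\rangle,32,\dots,32\big).$$
The operator $F_l$ depends only on $e_1,\dots,e_l$.

**Lemma 6.1.** *The family (6.1) satisfies Assumption 4.1 with absolute constants $M$ and $K$. It equals $\varphi_t$ for $\|x\|\le4\rho$. For $\|x\|\ge10\rho$, we have $\tau(x)=0$ and $Fx=10x$. The same statements hold with $z^l$ in place of $z$.*

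*Proof.* By (6.1), $f_t\ge\varphi_t\ge0$, the function $f_t-\mu\|\cdot\|^2$ is convex, and condition (b) holds. The maximizer in (6.1) is $\theta(x)=\min\{1,(q(x)-\varphi_t(x))_+/\rho^2\}$, and
$$\nabla f_t=\nabla\varphi_t+\theta\,\nabla(q-\varphi_t).\tag{6.2}$$

If $\|x\|\le4\rho$, then $q(x)\le0$, so $f_t(x)=\varphi_t(x)$. If $f_t(x)\le1$, then $\|x\|\le3\rho+1<4\rho$ and $\Phi_t(z(x))\le1$. Hence (c) follows from Theorem 5.1(ii).

By Theorem 5.1(i), $\Phi_t(z)\le\frac34+\frac32\|z\|^2$ and $\|\nabla\Phi_t(z)\|\le3\|z\|$. Also $\|z(x)\|\le\rho+\|x\|$. For $\|x\|\ge10\rho$, these bounds give $\varphi_t(x)\le3\|x\|^2$. There $\theta=1$ and $f_t=q-\rho^2/2>1$, so $\tau(x)=0$ and $Fx=10x$.

On the ball $\|x\|\le10\rho$, the same bounds give $\|\nabla(q-\varphi_t)\|\le170\rho$. So $\theta$ is $(170/\rho)$-Lipschitz on this ball. Since $\varphi_t$ is $6$-smooth and $q$ is $10$-smooth, (6.2) shows that $f_t$ is $M$-smooth with $M=22+170^2$.

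Only $\|z(x)\|\le\rho+\|x\|$ and the fact that $z(\cdot)$ is affine and nonexpansive were used. The proof therefore applies to $z^l$. □

By Theorem 4.1, $F$ and all $F_l$ are $L_*$-Lipschitz, where $L_*=M+K\sqrt{2M}$ is an absolute constant. Put $c_0=1/2000$.

**Lemma 6.2.** *The operator $F$ has a zero of norm at most $\rho$. If $\tau(x)<N$, then $\|Fx\|\ge c_0$.*

*Proof.* Let $\hat x$ minimize $f_N$. Then $f_N(\hat x)\le f_N(x^\circ)\le\frac34+\frac1{72}<1$. Hence $\tau(\hat x)=N$ and $F\hat x=0$. Moreover, $\varphi_N(\hat x)\le\varphi_N(x^\circ)$, while $x^\circ$ minimizes $\Phi_N(z(\cdot))$. The remaining terms of $\varphi_N$ increase strictly with $\|x\|$, so $\|\hat x\|\le\rho$.

For the second claim, by (4.3) it suffices to show that $f_t(x)\ge1$ implies $\|\nabla f_t(x)\|\ge c_0$.

Suppose first that $f_t(x)=1$. Theorem 5.1(iii) gives $x''$ with $\|x''-x\|\le74$ and $\Phi_t(z(x''))\le\frac34$. In particular, $\|x''\|\le3\rho+75$. If $\|x''\|\le3\rho$, put $x'=x''$. Otherwise put
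$$x'=x''+\frac{\|x''\|-3\rho}{\|x''\|-\rho}(x^\circ-x'').$$
In both cases $\|x'\|\le3\rho$ and $\|x'-x''\|\le150$, and convexity gives $\Phi_t(z(x'))\le\frac34$. Thus $f_t(x')\le\frac34+9\mu\rho^2=\frac78$. Since $\|x'-x\|\le224$, convexity yields $\|\nabla f_t(x)\|\ge1/(8\cdot224)\ge c_0$.

If $f_t(x)>1$, let $\tilde x$ be the projection of $x$ onto $\{f_t\le1\}$. Since $f_t(x^\circ)<1$, we have $f_t(\tilde x)=1$, and $x-\tilde x$ is a positive multiple of $\nabla f_t(\tilde x)$. Monotonicity of $\nabla f_t$ gives $\|\nabla f_t(x)\|\ge\|\nabla f_t(\tilde x)\|\ge c_0$. □

**Lemma 6.3.** *Let $1\le l<N$, and suppose that*
$$\|x\|\ge10\rho\qquad\text{or}\qquad|\langle x,e_j\rangle|\le\delta\ \text{ for all }j\ge l.\tag{6.3}$$
*Then $Fx=F_lx$ and $\|Fx\|\ge c_0$.*

*Proof.* The first case follows from Lemma 6.1. In the second case, $z(x)$ and $z^l(x)$ lie in $Z_l$ and have the same first $l$ coordinates. Apply Theorem 5.1(iv) with each of them in the role of $z$. It shows that the condition $f_t(x)\le1$ is the same for the two families. So they have the same value of $\tau(x)$, and this value is at most $l$.

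At $t=\tau(x)$, the same theorem shows that the two versions of $\varphi_t$ have equal values and equal gradients at $x$. Hence $Fx=F_lx$ by (6.2). Since $\tau(x)<N$, Lemma 6.2 gives the bound on the norm. □

We can now prove the main result.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $L,R>0$, $\nu\in(0,1]$ and $\alpha\in(0,1)$, and let an algorithm with $n$ evaluations be given. Suppose that either*

(a) *the algorithm is deterministic and $\dim H\ge3n+5$, or*

(b) *$\dim H\ge c^{-1}n^3\log(2n/\alpha)$.*

*Then there is a pseudo-monotone $(L,\nu)$-Hölder operator $A:H\to H$, with a zero of norm at most $R$, such that*
$$\min_{1\le i\le n+1}\|Ax_i\|\ge cL\Big(\frac R{\sqrt n}\Big)^\nu.\tag{6.4}$$
*In case (b), this holds with probability at least $1-\alpha$.*

*Moreover, $A=gB$, where $g$ is positive and continuous and $B$ is Lipschitz and strongly monotone. If $\nu=1$, then $g$ is Lipschitz and lies between two positive constants, which depend on $n$, and $A$ is $(cL/n)$-strongly pseudo-monotone.*

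*Proof.* Take $N=n+2$, so that $\rho\le79\sqrt n$.

*Step 1: Scaling.* Let $\Pi$ be the identity if $\nu=1$, and the projection onto the ball $\{\|x\|\le c_0\}$ if $\nu<1$. Define
$$Au=\frac L{L_*}\Big(\frac R\rho\Big)^\nu\,\Pi F\Big(\frac{\rho u}R\Big).\tag{6.5}$$
For $\nu<1$, we have
$$\|\Pi Fx-\Pi Fy\|\le\min\{2c_0,L_*\|x-y\|\}\le L_*\|x-y\|^\nu.$$
So $A$ is $(L,\nu)$-Hölder in all cases. The operator $\Pi F$ is a positive continuous multiple of $F$. Hence Theorem 4.1 gives the pseudo-monotonicity of $A$ and the stated factorization. For $\nu=1$, it gives strong pseudo-monotonicity with modulus $L\mu/L_*\ge cL/n$. By Lemma 6.2, $A$ has a zero of norm at most $R$.

By (6.5), an algorithm that evaluates $A$ becomes, after rescaling, an algorithm that evaluates $F$. It therefore suffices to choose $e_1,\dots,e_{2N}$ so that the points $x_i$ of the rescaled algorithm satisfy $\|Fx_i\|\ge c_0$. This gives (6.4) for every $c\le c_0/(79L_*)$.

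*Step 2: A simulated run.* Run the algorithm, but answer its $i$-th query $x_i$ by $F_ix_i$. In this run, $x_i$ depends only on the seed and on $e_1,\dots,e_{i-1}$. Suppose that
$$x_i\text{ satisfies (6.3) with }l=i,\quad\text{for }1\le i\le n+1.\tag{6.6}$$
Then Lemma 6.3 gives $F_ix_i=Fx_i$ and $\|Fx_i\|\ge c_0$ for all these $i$. By induction, the simulated run coincides with the true run on $F$. It remains to arrange (6.6).

*Step 3: Deterministic algorithms.* For $i\le n+1$, once $x_i$ is known, choose a unit vector $e_i$ orthogonal to $x_1,\dots,x_i$ and to $e_1,\dots,e_{i-1}$. Then complete the orthonormal system with vectors orthogonal to $x_1,\dots,x_{n+1}$. This is possible when $\dim H\ge2N+n+1=3n+5$, and it gives (6.6).

*Step 4: Randomized algorithms.* Fix a subspace of finite dimension $d\ge2N$. Choose $(e_j)$ as a uniformly random orthonormal system in it, independently of the seed. Given the seed and $e_1,\dots,e_{i-1}$, the point $x_i$ is fixed. Each $e_j$ with $j\ge i$ is then uniform on the unit sphere of a subspace of dimension at least $d-n$.

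By Lemma 2.3 and a union bound, (6.6) fails with probability at most
$$4N^2\exp\Big(-\frac{(d-n)\delta^2}{200\rho^2}\Big).$$
Since $\rho^2/\delta^2$ is an absolute multiple of $N^3$, this is at most $\alpha$ for $d=\lceil c^{-1}n^3\log(2n/\alpha)\rceil$ and sufficiently small $c$. By Fubini's theorem, there is a fixed system $(e_j)$ for which (6.6) holds with probability at least $1-\alpha$ over the seed. □

**Theorem 6.2.** *Let $\dim H=\infty$ and $n\ge2$. Let $C$ be either $H$ or the ball $\{\|u\|\le2R\}$. Consider the smallest residual that an algorithm with $n$ evaluations can guarantee for all operators satisfying Assumption 3.1, either deterministically or with probability at least $2/3$. Up to absolute constant factors, it equals*
$$LR^\nu n^{-\nu/2}.$$
*On the ball, the corresponding quantity for the gap function $\operatorname{gap}(u)=\max_{v\in C}\langle Au,u-v\rangle$, $u\in C$, is $LR^{1+\nu}n^{-\nu/2}$, again up to absolute factors. Both versions of Algorithm 3.1 attain these orders, with constants depending only on $\psi$ and $\gamma$.*

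*Proof.* The upper bound for the residual is Theorem 3.1 with $\lfloor n/2\rfloor$ iterations. For $C=H$, the lower bound is Theorem 6.1 with $\alpha=\frac12$.

Let $C$ be the ball. The definition of $N_C$ gives $\operatorname{gap}(u)\le4R\,r(u)$ for $u\in C$, and the upper bound for the gap follows. For the operator of Theorem 6.1, the zero $u^*$ solves VI$(A,C)$, and $C$ contains the ball of radius $R$ about $u^*$. By pseudo-monotonicity,
$$4R\,r(u)\ge\operatorname{gap}(u)\ge\langle Au,u-u^*\rangle+R\|Au\|\ge R\|Au\|.$$
Both lower bounds now follow from (6.4). □

**Remark 6.1.** For fixed $\nu$ and $\varepsilon\to0$, the dimension-free number of evaluations needed to reach residual $\varepsilon$ is thus $\Theta\big((LR^\nu/\varepsilon)^{2/\nu}\big)$. The lower bound covers every choice of inertia, anchoring, averaging, alternation, adaptive step size and line search, since all of these fit Definition 2.2.

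**Remark 6.2.** For $\nu=1$, the lower bound $cLR/\sqrt n$ remains valid on the class of $\eta$-strongly pseudo-monotone operators as long as $n\le cL/\eta$. In the worst case, R-linear convergence results such as those of [9] therefore cannot improve on the order $n^{-1/2}$ until the number of evaluations is of order $L/\eta$.

## 7. Conclusions

We have determined the optimal dimension-free residual rate, in terms of operator evaluations, for Lipschitz and Hölder pseudo-monotone variational inequalities. In the Lipschitz case, passing from monotone to pseudo-monotone operators squares the complexity, from $LR/\varepsilon$ to $(LR/\varepsilon)^2$. The whole loss already occurs for positive scalar multiples of monotone operators. The projection contraction method and its two golden ratio versions attain the optimal order with a constant step size.

The result concerns the worst case in high dimension, and the constant $c$ obtained here is very small. It is compatible with the practical gains from extrapolation reported in [9]. The hard operator depends on $n$, its monotone factor is nonlinear, and no regularity beyond Lipschitz continuity is claimed for it. Our lower bound therefore does not cover narrower classes, such as operators with a prescribed Lipschitz constant for the Jacobian, or operators (1.5) with affine $B$.

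## Use of AI tools declaration

This article was written by an AI language model.

## References

1. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
2. B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
3. X. J. Cai, G. Y. Gu, B. S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.
4. Q. L. Dong, Y. J. Cho, L. L. Zhong, T. M. Rassias, Inertial projection and contraction algorithms for variational inequalities, *J. Global Optim.*, **70** (2018), 687–704.
5. Y. Shehu, O. S. Iyiola, Projection methods with alternating inertial steps for variational inequalities: Weak and linear convergence, *Appl. Numer. Math.*, **157** (2020), 315–337.
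6. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
7. A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, *J. Mach. Learn. Res.*, **24** (2023). arXiv:2212.13955.
8. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, 2026. arXiv:2610.34975.
9. C. Zhang, Z. Chu, New extrapolation projection contraction algorithms based on the golden ratio for pseudo-monotone variational inequalities, *AIMS Math.*, **8** (2023), 23291–23312.
10. J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, In: *Conference on Learning Theory*, 2020. arXiv:2002.08872.
11. T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, In: *International Conference on Machine Learning*, 2021.
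12. Y. Cai, W. Zheng, Accelerated single-call methods for constrained min-max optimization, 2022. arXiv:2210.03096.
13. C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.*, **60** (2015), 277–310.
14. C. Song, Z. Zhou, Y. Zhou, Y. Jiang, Y. Ma, Optimistic dual extrapolation for coherent non-monotone variational inequalities, In: *Advances in Neural Information Processing Systems*, 2020.
15. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, 2025. arXiv:2504.03432.
16. M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin, Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators, 2026. arXiv:2611.20296.
17. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, New York: Wiley, 1983.
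18. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, In: *Advances in Neural Information Processing Systems*, 2016.
19. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
20. C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31** (2015), 1–14.
21. D. Aussel, N. Hadjisavvas, Adjusted sublevel sets, normal operator, and quasi-convex programming, *SIAM J. Optim.*, **16** (2005), 358–367.
22. M. Avriel, W. E. Diewert, S. Schaible, I. Zang, *Generalized concavity*, New York: Plenum Press, 1988.
23. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, New York: Springer, 2011.
24. K. Ball, An elementary introduction to modern convex geometry, In: *Flavors of geometry*, Cambridge: Cambridge University Press, 1997, 1–58.
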